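# Score Matching at the Boundary: Learning Directed Networks with Feedback from Non-Negative Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The systems behind non-negative data, such as gene regulatory networks, are typically directed and contain feedback loops, yet each unit is often measured only once. The generalized score matching method of Yu, Drton and Shojaie (2019) estimates an undirected graph from such data, using weights that suppress the boundary of the orthant. We show that this boundary reveals the directed graph. Consider a diffusion on $\mathbb R_+^m$ with bounded in-degree whose interactions remain active at the boundary. Under regularity and moment bounds on single nodes, order $\log m$ draws from one steady state recover all edges and their orientations. The drift and the noise may be nonlinear and unknown, and cycles of all lengths are allowed. No interventions are used, and no genericity or irrepresentability condition is imposed. For directed power models with exponent $a$ and noise variance proportional to $x_j^\gamma$, this holds for all $\gamma<2-a$, whereas at $\gamma=2-a$ no sample size suffices. For directed truncated Gaussian models with known relative time scales, a score matching estimator computed by linear programming attains the optimal rate $\sqrt{\log m/n}$, up to a factor polynomial in the in-degree.

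## 1. Introduction

Score matching (Hyvärinen, 2005) fits a density through the gradient of its logarithm and so avoids the normalizing constant. On the orthant $\mathbb R_+^m$, the underlying integration by parts leaves boundary terms. Hyvärinen (2007) removed them by giving the $j$-th term of the loss the weight $x_j^2$, and Yu et al. (2019) showed that other weights $h(x_j)$ can be far more accurate. Their main application is to the *pairwise interaction power models*

$$
p(\boldsymbol x)\propto\exp\Big\{-\frac1{2a}{\boldsymbol x^a}^{\top}\mathbf K\boldsymbol x^a+\boldsymbol\eta^\top\frac{\boldsymbol x^b-\mathbf 1}{b}\Big\},\tag{1}
$$

which include truncated Gaussian graphical models (GGMs) at $a=b=1$. For truncated GGMs of degree $d$ they recover the support of $\mathbf K$ from order $d^2\log m$ observations, under an irrepresentability condition. For general $a$ they recommend $h(x)=x^{2-a}$.

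Only the symmetric part of $\mathbf K$ enters (1), so the model cannot say which variable acts on which. A dynamic reading removes this restriction. Consider the diffusion

$$
\mathrm dX_j=(D_js_j+\partial_jD_j)(\boldsymbol X)\,\mathrm dt+\sqrt{2D_j(\boldsymbol X)}\,\mathrm dW_j,\qquad j=1,\dots,m,\tag{2}
$$

with independent Brownian motions, reflected at the boundary if it gets there. If $\boldsymbol s=\nabla\log p$, then $p$ is stationary. In general $\boldsymbol s$ is not a gradient, and its dependence pattern is a directed graph that may contain cycles. We ask whether this graph can be learned from independent draws of the steady state, with the logarithmic sample size that suffices in the undirected case.

On $\mathbb R^m$ there are serious obstacles. Rotational drift, noise levels and growth rates are confounded in a steady state (Weinreb et al., 2018). In the linear Gaussian case (Varando and Hansen, 2020), the drift is identifiable if the noise is known and the graph is given and has no 2-cycles (Dettling et al., 2023). The lasso guarantee of Dettling et al. (2024) for an unknown graph needs more observations than variables, together with an irrepresentability condition that is especially restrictive for cyclic graphs. Recke and Hansen (2026) prove generic identifiability and fixed-dimensional asymptotics for linear drift with non-Gaussian Lévy noise. Schwank and Drton (2026a,b) identify nonlinear drifts on a given graph that is acyclic or, under a convexity condition, free of 2-cycles. Other approaches use interventions (Lorch et al., 2024; Salehkaleybar, 2026) or trajectories (Bento et al., 2010). Outside the dynamic setting, Yu et al. (2023) orient acyclic graphs by exploiting zero inflation.

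Our starting point is that no probability flows through the face $\{x_j=0\}$. For non-degenerate noise this means that the stationary density satisfies

$$
\partial_j\log p(\boldsymbol x)=s_j(\boldsymbol x)\qquad\text{when }x_j=0,\tag{3}
$$

whether or not $\boldsymbol s$ is a gradient. The score on the $j$-th face therefore involves the parents of $j$, and not its children. Condition (3) is classical, and Wang and Kanamori (2026) use it to constrain the score of a known reflected process. We use it in the opposite direction and obtain three results.

1. Nonlinear directed graphs of bounded in-degree can be recovered from $O(\log m)$ observations, with unknown state-dependent noise and unknown growth rates (Theorem 5).
2. For directed power models with $D_j\propto x_j^\gamma$, the sample complexity has order $\log m$ if $\gamma<2-a$. At $\gamma=2-a$, a directed cycle and its reversal can have the same steady state (Theorem 6).
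3. For directed truncated GGMs, both the running time and the dependence on the in-degree are polynomial. The error has the optimal order in $n$ and $m$ when relative time scales are known (Theorem 8).

To our knowledge, these are the first logarithmic sample bounds for the unknown directed graph of a diffusion observed in a single steady state. The difficulty is that $p$ has no formula. Identity (3) concerns an $m$-dimensional density on a null set, while the data give access only to low-dimensional marginals, which satisfy no closed equation. Most of our work goes into bounds on these marginals near the boundary that do not depend on $m$.

Section 2 defines the models. Section 3 treats nonlinear networks and the exponent $2-a$, and Section 4 treats directed truncated GGMs. Section 5 discusses limitations. All proofs are in Appendices A and B.

### 1.1 Notation

The data are $n$ independent copies of $\boldsymbol X\in(0,\infty)^m$, with $m\ge2$, and $\hat{\mathbb E}$ denotes the sample average. We write $\mathbb E[Y;\mathcal A]=\mathbb E[Y\mathbb 1_{\mathcal A}]$ and $y_+=\max(y,0)$. Powers and logarithms of vectors are taken entrywise, $(x^0-1)/0$ means $\log x$, and $\boldsymbol x_T$ is the subvector indexed by $T$. Throughout, $B\ge1$ and $d\ge1$. The letters $c,C$ denote positive constants that may change from line to line.

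## 2. Directed Models for Non-Negative Data

### 2.1 Steady States

The generator of (2) is $L=\sum_jL_j$, where

$$
L_jf=\partial_j(D_j\partial_jf)+D_js_j\,\partial_jf .
$$

Let $\mathcal D$ be the set of $f\in C^2((0,\infty)^m)$ for which there is a compact interval $I\subset(0,\infty)$ such that, for every $j$, $\partial_jf=0$ whenever $x_j\notin I$.

**Definition 1.** A probability distribution on $(0,\infty)^m$ is a *steady state* of $(\boldsymbol D,\boldsymbol s,R)$ if
$$
\mathbb E[(Lf+Rf)(\boldsymbol X)]=0\qquad\text{for all }f\in\mathcal D.\tag{4}
$$

By Itô's formula, a stationary law of (2) satisfies (4) with $R=0$, provided it puts no mass on the boundary and the expectations exist. The function $R$ allows for a state-dependent net growth rate in a population of units, as in Weinreb et al. (2018). We use nothing about the distribution beyond (4) and moment bounds. In particular, the steady state need not be unique.

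Equations of type (4) are standard for reflected processes (Harrison and Williams, 1987), and Hansen and Scheinkman (1995) introduced them as estimating equations. If $\boldsymbol s=\nabla\log p$, $D_j=h(x_j)$ and $R=0$, then inserting the sufficient statistics of an exponential family for $f$ gives the estimating equations of generalized score matching.

### 2.2 Directed Power Models

Let $2a>b\ge0$, and let $\mathbf K=[\kappa_{jk}]$ be any square matrix. The *directed power model* has

$$
s_j(\boldsymbol x)=\eta_jx_j^{b-1}-x_j^{a-1}\sum_k\kappa_{jk}x_k^a,\qquad D_j(\boldsymbol x)=\sigma_jx_j^{\gamma},
$$

with constants $\sigma_j>0$, which set the time scales of the nodes. Its graph contains $k\to j$ if $k\neq j$ and $\kappa_{jk}\ne0$. If $\mathbf K$ is symmetric and (1) is normalizable with finite moments, then (1) is a steady state with $R=0$, because $pL_jf=\partial_j(pD_j\partial_jf)$. We assume that for all $j$,

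$$
|\eta_j|+\sum_k|\kappa_{jk}|\le B,\qquad B^{-1}\le\sigma_j\le B,\qquad \eta_j\ge-1+B^{-1}\ \text{ if }b=0.\tag{5}
$$

**Proposition 2.** *Assume (5) and let $R=0$.*

*(a) If $\boldsymbol v^\top\mathbf K\boldsymbol v>0$ for all nonzero $\boldsymbol v\in\mathbb R_+^m$, then a steady state exists.*

*(b) If $\kappa_{jj}-\sum_{k\ne j}(-\kappa_{jk})_+\ge1/B$ for all $j$, then there is a steady state with $\mathbb E\exp(X_j^{2a}/C^2)\le2$ and $\mathbb E|\log X_j|\le C$ for all $j$, where $C$ depends only on $(a,b,B)$.*

Part (a) extends the co-positivity criterion of Yu et al. (2019) to directed models. Part (b) shows that the moment bounds used below hold uniformly in $m$ on a large class. It asks self-regulation to dominate activation, but not inhibition.

## 3. Nonlinear Networks

### 3.1 Assumptions

Fix $a\ge0$, $\gamma\in\mathbb R$ and $\kappa>0$, and put $\omega(y)=B(1+y)^B$. Each node $j$ has a parent set $\mathrm{pa}(j)\not\ni j$ of size at most $d$. Out-degrees are unrestricted. We suppose that

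$$
D_j(\boldsymbol x)=x_j^{\gamma_j}\sigma_j(\boldsymbol x),\qquad x_js_j(\boldsymbol x)=\beta_j(x_j)+x_j^aF_j(\boldsymbol x),
$$

where $\sigma_j>0$ and $F_j$ depend only on $x_j$ and $\boldsymbol x_{\mathrm{pa}(j)}$. The exponents $\gamma_j$ and the functions $\sigma_j,\beta_j,F_j,R$ are unknown. For every $j$ we assume:

- **(A1)** $-B\le\gamma_j\le\gamma$. The function $\sigma_j$ is $C^2$, and $1/\sigma_j$, $\sigma_j$ and the first and second partial derivatives of $\sigma_j$ are bounded in absolute value by $\omega(x_j)$.
- **(A2)** $|\beta_j|\le\omega$, $|F_j(\boldsymbol 0)|\le B$, and $|F_j(\boldsymbol x)-F_j(\boldsymbol x')|\le B\|\boldsymbol x-\boldsymbol x'\|_\infty^{1/B}$ on $[0,2]^m$. Moreover, $x_js_j(\boldsymbol x)\ge-1+1/B$ for $\boldsymbol x\in(0,2]^m$ with $x_j\le1/B$.
- **(A3)** $|R|\le B$, $\mathbb E|\log X_j|\le B$, and $\mathbb E\exp\{F_j(\boldsymbol X)^2/\omega(X_j)^2\}\le2$.
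- **(A4)** For each $k\in\mathrm{pa}(j)$ there are $\boldsymbol x,\boldsymbol x'\in[0,1]^m$ with $x_j=x_j'=0$, differing only in coordinate $k$, such that $|F_j(\boldsymbol x)-F_j(\boldsymbol x')|\ge\kappa$.

The last part of (A2) plays the role of the condition $\eta_j>-1$ in (5). Assumption (A4) says that each edge acts at the boundary, and it cannot simply be dropped. Indeed, let $m=2$, let $p$ be a smooth positive product density, and let $\boldsymbol v$ be a divergence-free field with compact support in $(0,\infty)^2$. Adding $v_j/(pD_j)$ to $s_j$ creates a 2-cycle and leaves the steady state $p$ unchanged.

**Example 1.** Directed power models have $\beta_j(y)=\eta_jy^b-\kappa_{jj}y^{2a}$ and $F_j=-\sum_{k\ne j}\kappa_{jk}x_k^a$. Here (A4) says that $|\kappa_{jk}|\ge\kappa$ on all edges.

**Example 2.** Let gene $j$ be degraded at rate $\delta_jx_j$ and produced at rate $\pi_j(\boldsymbol x_{\mathrm{pa}(j)})$, where $\pi_j$ is bounded away from zero and is bounded along with two derivatives. The reflected chemical Langevin equation (Gillespie, 2000) has drift $\pi_j-\delta_jx_j$ and $D_j=(\pi_j+\delta_jx_j)/2$. It has the above form with $a=1$ and $\gamma=0$, and $F_j=2-\delta_j/\pi_j$ on the $j$-th face. With the same drift and square-root noise, $D_j=\sigma_jx_j$, we have $a=0$, $\gamma=1$ and $F_j=\pi_j/\sigma_j$. In both cases $\gamma<2-a$.

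### 3.2 Recovery of the Graph

Fix a radius $r\le1/2$, an integer $q\ge3$ and a width $\epsilon>0$, and let $\mathcal Z=\{2r,3r,\dots\}\cap(0,1]$. For $j\notin T$, $1\le|T|\le2d$ and $\boldsymbol z\in\mathcal Z^T$, define

$$
G_{\boldsymbol z}(\boldsymbol x)=\Big(1-\frac{\|\boldsymbol x_T-\boldsymbol z\|_2^2}{r^2}\Big)_+^q,\qquad
\hat\Lambda_j(T,\boldsymbol z)=\log\frac{\hat{\mathbb E}[G_{\boldsymbol z};\,3\epsilon\le X_j\le4\epsilon]}{\hat{\mathbb E}[G_{\boldsymbol z};\,\epsilon\le X_j\le2\epsilon]}.
$$

We set $\hat\Lambda_j=0$ if either average vanishes. This statistic is a finite-difference estimate of the score near the $j$-th face.

**Definition 3.** A set $S\not\ni j$ with $|S|\le d$ is *admissible* if $|\hat\Lambda_j(T,\boldsymbol z)-\hat\Lambda_j(T,\boldsymbol z')|\le\lambda$ for all $T\supseteq S$ as above and all $\boldsymbol z,\boldsymbol z'\in\mathcal Z^T$ with $\boldsymbol z_S=\boldsymbol z'_S$. The estimate $\widehat{\mathrm{pa}}(j)$ is an admissible set of least size, or $\emptyset$ if there is none.

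The analysis rests on a version of (3) that holds for marginals and for degenerate noise, uniformly in $m$. For $T\supseteq\mathrm{pa}(j)$, write $F_j(0,\boldsymbol z)$ for the value of $F_j$ at $x_j=0$, $\boldsymbol x_T=\boldsymbol z$.

**Proposition 4.** *Assume (A1)–(A3) and $\gamma<2-a$. There are $N$ and $q$ depending only on $(a,\gamma,B)$, and $c,\epsilon_0>0$ depending also on $(d,r)$, with the following property. If $T\supseteq\mathrm{pa}(j)$, then the measure $\mathbb E[G_{\boldsymbol z};X_j\in\mathrm dy]$ has a locally absolutely continuous density $U_{\boldsymbol z}(y)\ge cy^{2N}$ on $(0,\epsilon_0]$, and for almost all such $y$,*
$$
\big|\,y(\log U_{\boldsymbol z})'(y)-\beta_j(y)-y^aF_j(0,\boldsymbol z)\big|\le2Br^{1/B}y^a.\tag{6}
$$

**Theorem 5.** *Let $\gamma<2-a$. There are $r,q,\epsilon,\lambda$ and $C$, depending only on $(a,\gamma,B,d,\kappa)$, such that the following holds for every $m$, every $\delta\in(0,1)$ and every steady state satisfying (A1)–(A4). If*
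$$
n\ge C\log(m/\delta),
$$
*then with probability at least $1-\delta$ we have $\widehat{\mathrm{pa}}(j)=\mathrm{pa}(j)$ for all $j$. The estimator takes $O(nm^{2d+1})$ operations.*

### 3.3 The Exponent $2-a$

Let $\mathcal P_\gamma$ be the class of directed power models with $R=0$ that satisfy (5), have in-degree at most $d$, and have $|\kappa_{jk}|\ge\kappa$ on all edges. Each model comes with a steady state satisfying $\mathbb E\exp(X_j^{2a}/B^2)\le2$ and $\mathbb E|\log X_j|\le B$ for all $j$.

**Theorem 6.** *Let $2a>b\ge0$ and $\kappa\le1$, and let $B$ be at least a constant depending only on $a$.*

*(a) If $\gamma<2-a$, then $C\log(m/\delta)$ observations recover the directed graph with probability at least $1-\delta$, uniformly over $\mathcal P_\gamma$. The constant $C$ does not depend on $m$ or $\delta$.*

*(b) For every $\gamma$ and $m\ge10$, any method that succeeds with probability at least $1/2$ on all of $\mathcal P_\gamma$ needs $n\ge c\kappa^{-2}\log m$, where $c=c(a)$.*

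*(c) If $\gamma=2-a$ and $m\ge3$, then $\mathcal P_\gamma$ contains two models with the same steady state, whose edges form a directed cycle and its reversal.*

Thus the exponent that Yu et al. (2019) recommend for the weight is also the noise exponent at which directions can first become invisible. At this exponent, the interaction part of the drift of $\boldsymbol X^a$ has Lotka–Volterra form. The example in (c) uses a conserved quantity of the Volterra lattice (Kac and van Moerbeke, 1975). Capitán et al. (2026) describe related invisible interactions under environmental noise.

## 4. Regularized Score Matching for Directed Truncated GGMs

We now take $a=b=1$ and $\gamma=0$. Write $\boldsymbol\theta_j=(\eta_j,\kappa_{j1},\dots,\kappa_{jm})$ and $s_j^{\boldsymbol\theta}(\boldsymbol x)=\eta_j-\sum_k\kappa_{jk}x_k$. Throughout this section, the true parameter $\boldsymbol\theta^0$ satisfies (5) and has in-degree at most $d$, and

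$$
|R|\le B,\qquad\mathbb E\exp(X_j^2/B^2)\le2\quad\text{for all }j.\tag{7}
$$

Yu et al. (2019) use increasing weights. We instead concentrate the weight near the boundary. For $0<\epsilon\le1$, let

$$
h(y)=30\epsilon^{-5}y^2(\epsilon-y)_+^2,\qquad H(y)=\int_y^\infty h(t)\,\mathrm dt,\qquad g(y)=\sqrt{y^2+\epsilon^2},
$$

so that $H(0)=1$. Put $g_0=1$ and $g_k(\boldsymbol x)=g(x_k)$. For $k\in\{0,\dots,m\}\setminus\{j\}$, define

$$
\hat Q_{jk}(\boldsymbol\theta_j)=\hat{\mathbb E}\big[\{h'(X_j)+h(X_j)s_j^{\boldsymbol\theta}(\boldsymbol X)\}\,g_k(\boldsymbol X)\big],
$$

and let $\hat Q_{jj}(\boldsymbol\theta_j)=\hat{\mathbb E}[1+X_js_j^{\boldsymbol\theta}(\boldsymbol X)]$. With $x_k$ in place of $g(x_k)$, these are generalized score matching equations for node $j$. They are biased when $\mathbf K$ is not symmetric, and for $R=0$ the bias is the expectation of

$$
\hat J_{jk}(\boldsymbol\theta)=\frac{\sigma_k}{\sigma_j}\,\hat{\mathbb E}\big[H(X_j)\{g''(X_k)+g'(X_k)s_k^{\boldsymbol\theta}(\boldsymbol X)\}\big],\qquad k\notin\{0,j\},
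$$

at $\boldsymbol\theta^0$. We set $\hat J_{j0}=\hat J_{jj}=0$. One can either make this bias small or subtract it, which leads to two estimators of Dantzig type (Candès and Tao, 2007).

**Definition 7.** For each $j$, minimize $\sum_{k\ne j}|\kappa_{jk}|$ subject to $\|\boldsymbol\theta_j\|_1\le B$ and the constraints below. Return zero if the program is infeasible.

- The *boundary score matching estimator* $\hat{\boldsymbol\theta}$ uses the constraints $|\hat Q_{jk}(\boldsymbol\theta_j)|\le\lambda$ for all $k\ne j$.
- The *corrected estimator* starts from $\boldsymbol\theta^{(0)}=\boldsymbol 0$. Its iterate $\boldsymbol\theta^{(t)}$ uses the constraints $|\hat Q_{jk}(\boldsymbol\theta_j)-\hat J_{jk}(\boldsymbol\theta^{(t-1)})|\le\lambda+2^{-t}$ for all $k$. The output $\tilde{\boldsymbol\theta}$ is the iterate at $t=\lceil\log_2n\rceil$.

All of these are linear programs with $O(m)$ variables and constraints. The first estimator uses neither $\boldsymbol\sigma$ nor $R$. The second uses the ratios $\sigma_k/\sigma_j$.

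**Theorem 8.** *There are $c_0,C_1,C>0$, depending only on $B$, such that the following holds. Let $n\ge\log m$ and $\lambda=C_1\sqrt{\log m/(n\epsilon^3)}$. Then each of the statements below holds with probability at least $1-1/m$.*

*(a) If $\epsilon=(\log m/n)^{2/9}$, then*
$$
\max_j\sum_{k\ne j}|\hat\kappa_{jk}-\kappa^0_{jk}|\le Cd^{7/3}\Big(\frac{\log m}{n}\Big)^{1/6}.
$$

*(b) If $R=0$ and $\epsilon=c_0d^{-7/3}$, then*
$$
\max_j\|\tilde{\boldsymbol\theta}_j-\boldsymbol\theta_j^0\|_1\le Cd^{6}\sqrt{\frac{\log m}{n}}.
$$

If all edges have $|\kappa^0_{jk}|\ge\kappa$, thresholding at $\kappa/2$ recovers the signed directed graph. This takes $Cd^{14}\kappa^{-6}\log m$ observations in (a) and $Cd^{12}\kappa^{-2}\log m$ in (b). By Theorem 6(b), the latter is optimal in $\kappa$ and $m$.

The theorem assumes nothing about Gram matrices. The restricted eigenvalue bound that it needs follows from the steady-state equation. Let $\mathbb E_h$, $\mathrm{var}_h$ and $\mathrm{cov}_h$ refer to the steady state reweighted by $h(X_j)/\mathbb Eh(X_j)$.

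**Lemma 9.** *There is $c=c(B)>0$ such that for $\epsilon\le c$ and all nonzero $\boldsymbol u\in\mathbb R^m$ with $u_j=0$,*
$$
\mathrm{var}_h(\boldsymbol u^\top\boldsymbol X)\ge c\,\|\boldsymbol u\|_2^{14/3}\,\|\boldsymbol u\|_1^{-8/3}.
$$

## 5. Discussion

Close to its boundary, each coordinate of a steady state behaves as if it were in equilibrium with its inputs held fixed. Score matching restricted to that region is therefore consistent even for irreversible systems, and it recovers directed graphs from a number of observations logarithmic in the dimension.

The results have limits. We assume that all variables are observed, that the driving noises are independent, and that small values are measured without error. The constants deteriorate when the data rarely approach the boundary. Those in Theorem 5 may be very large, and the tuning parameters depend on the assumed bounds. We do not claim that the powers of $d$ in Theorem 8, or the exponent $1/6$, are optimal.

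Two questions remain open. The first is whether the rate $\sqrt{\log m/n}$ is attainable with unknown time scales. The second is which matrices are unidentifiable at $\gamma=2-a$.

## Appendix A. Proofs

### A.1 Proof of Proposition 2

For $0<\rho<1/2$, the coefficients of (2) are Lipschitz on the box $[\rho,1/\rho]^m$. On a convex domain, such an equation with normal reflection has a unique solution, which depends continuously on its starting point (Tanaka, 1979). Since the box is compact, there is an invariant law $P_\rho$.

By Itô's formula, $\mathbb E_\rho Lf=0$ for each $f\in\mathcal D$ once $\rho$ is small. Applied to a function of $x_j$ with derivative $w/D_j$, the formula gives

$$
\mathbb E_\rho[w'(X_j)+w(X_j)s_j(\boldsymbol X)]\ge0\qquad\text{if }w\in C^1,\ w(\rho)=0\le w(1/\rho).\tag{8}
$$

*Large values.* Put $V_j=(X_j^a-1)_+$ and $\vartheta=(b/a-1)_+<1$. Take $w(y)=y^{1-a}(y^a-1)_+^{q-1}$ with $q>2$. Since $|X_k^a-V_k|\le1$, (8) yields

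$$
\mathbb E_\rho[V_j^{q-1}(\mathbf K\boldsymbol V)_j]\le aq\,\mathbb E_\rho V_j^{q-2}+C\,\mathbb E_\rho[V_j^{q-1}(1+V_j)^\vartheta].
$$

In case (a), let $q\downarrow2$ and sum over $j$. As $\boldsymbol v^\top\mathbf K\boldsymbol v\ge c\|\boldsymbol v\|_2^2$ on $\mathbb R^m_+$, this bounds $\mathbb E_\rho\|\boldsymbol V\|_2^2$ uniformly in $\rho$.

In case (b), choose $j$ attaining $v=\max_k(\mathbb E_\rho V_k^q)^{1/q}$. Hölder's inequality gives $v^q/B\le aqv^{q-2}+Cv^{q-1}(1+v)^\vartheta$. Hence $v\le C\sqrt q$ with $C=C(a,b,B)$, which is the claimed sub-Gaussian bound.

*Small values.* Let $\zeta=\frac12\min(a,1/B)$ and $\mu(y)=\exp\{\eta_j(y^b-1)/b\}$. Let $\chi\ge0$ be a smooth cutoff equal to $1$ on $(0,1]$ and to $0$ on $[2,\infty)$. Take

$$
w(y)=-\frac{\chi(y)}{\mu(y)}\int_\rho^y\mu(t)t^{-\zeta}\,\mathrm dt .
$$

For $y\ge\rho$ we have $|w(y)|\le Cy^{1-\zeta}$ and $w'+\eta_jy^{b-1}w=-\chi y^{-\zeta}+O(1)$. So (8) gives $\mathbb E_\rho X_j^{-\zeta}\le C+C\,\mathbb E_\rho|(\mathbf K\boldsymbol X^a)_j|$, which is bounded by the previous step.

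The laws $P_\rho$ are thus tight in $(0,\infty)^m$. For $f\in\mathcal D$, the function $Lf$ is continuous and bounded by a multiple of $1+\|\boldsymbol x^a\|_2$, so it is uniformly integrable. Any weak limit point as $\rho\to0$ is therefore a steady state, and it inherits the moment bounds. ∎

### A.2 Proofs for Section 3

For $|T|\le2d+1$, put $Z_T=1+\sum_{k\in T}|F_k(\boldsymbol X)|/\omega(X_k)$. By (A3), $\mathbb E\exp(cZ_T^2)\le2$. Suppose $\boldsymbol X_T$ lies in a fixed compact subset of $(0,\infty)^T$. Then, by (A1) and (A2), each $L_k$ with $k\in T$ has second-order coefficient in $[c,C]$ and first-order coefficient at most $CZ_T$ in absolute value. None of these constants depends on $m$.

**Proof of Proposition 4.** By (A2) there is $N=N(B)$ such that

$$
1/B\le1+x_js_j(\boldsymbol x)\le N\qquad\text{for }\boldsymbol x\in(0,2]^m,\ x_j\le1/B.\tag{9}
$$

Let $\nu=2-a-\gamma>0$ and fix an integer $q\ge\max(3,8N/\nu)$. Write $G=G_{\boldsymbol z}=\phi_+^q$, $Z=Z_T$ and $M(y)=\mathbb E[G;X_j\le y]$. The support of $G$ lies in $\{\boldsymbol x_T\in[r,2]^T\}$.

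*Step 1: an ordinary differential equation.* For $w\in C_c^1(0,1)$, let

$$
f(\boldsymbol x)=G(\boldsymbol x)\int_{x_j}^\infty\frac{w(t)}{D_j(t,\boldsymbol x_{-j})}\,\mathrm dt .
$$

Since $T\supseteq\mathrm{pa}(j)$, we have $f\in\mathcal D$. Also $L_jf=-(w'+ws_j)G$. Therefore (4) gives

$$
\mathbb E[\{w'(X_j)+w(X_j)s_j\}G]=\int w(y)\,y^{-\gamma_j}A(y)\,\mathrm dy,
$$

where

$$
A(y)=\mathbb E[\Xi_y;X_j\le y],\qquad\Xi_y=\Big(\sum_{k\in T}L_k+R\Big)\frac{G}{\sigma_j(y,\cdot)} .
$$

Thus the distributional derivative of the measure $\mathrm dM$ is the locally finite measure $\mathbb E[s_jG;X_j\in\mathrm dy]-y^{-\gamma_j}A(y)\,\mathrm dy$. It follows that $\mathrm dM$ has a density $U$. The latter measure is then absolutely continuous, so $U$ is locally absolutely continuous, with

$$
U'=\bar s\,U-y^{-\gamma_j}A.\tag{10}
$$

Here $\bar s(y)$ is an average of the values of $s_j$ at $x_j=y$ and $\|\boldsymbol x_T-\boldsymbol z\|_2\le r$.

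*Step 2: two bounds on $A$.* On $\{\phi>0\}$,

$$
\Xi_y=q(q-1)\phi^{q-2}\sum_{k\in T}\frac{D_k(\partial_k\phi)^2}{\sigma_j(y,\cdot)}+O(Z\phi^{q-1}),\qquad\|\nabla\phi\|_2^2=\frac{4(1-\phi)}{r^2}.
$$

Hence $|\Xi_y|\le CZG^{1-2/q}$, and also $\Xi_y\ge c\phi^{q-2}-CZ\phi^{q-1}\ge-CZ^2G$. Off $\{\phi>0\}$ we have $\Xi_y=0$.

We apply Hölder's inequality to the first bound. For the second, Jensen's inequality under the probability with density $G\mathbb 1_{\{X_j\le y\}}/M(y)$ gives $c\,\mathbb E[Z^2G;X_j\le y]\le M\log(2/M)$. Thus

$$
|A|\le CM^{1-2/q},\qquad -A\le CM\log(e/M).\tag{11}
$$

By (10), $(yU)'=(1+y\bar s)U-y^{1-\gamma_j}A$, which is integrable at $0$. So $yU(y)$ has a limit at $0$, and the limit is zero because $U$ is integrable. Both bounds in (11) increase with $M\le1$. Integrating and using (9), we obtain for $y\le1/B$ that

$$
M/B-Cy^{2-\gamma}M^{1-2/q}\le yU\le NM+Cy^{2-\gamma}M\log(e/M).\tag{12}
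$$

*Step 3: $M$ vanishes at most polynomially.* Choose $y_0<1/B$ with $C\int_0^{y_0}t^{1-\gamma}\,\mathrm dt\le1/2$, for the constant $C$ in (12). Lemma 11, applied to the coordinates $T\cup\{j\}$ at the point $(\boldsymbol z,y_0/2)$, gives $M(y_0)\ge c$.

Where $M>0$, the non-increasing function $\ell=\log(e/M)$ satisfies $-\ell'\le N/y+Cy^{1-\gamma}\ell$. Hence

$$
\ell(y)\le\ell(y_0)+N\log(y_0/y)+\tfrac12\ell(y).
$$

So $M(y)\ge cy^{2N}$ wherever $M>0$ in $(0,y_0]$. By continuity, this holds on all of $(0,y_0]$. Note that the exponent does not depend on $q$.

*Step 4: conclusion.* By the choice of $q$, we have $M^{-2/q}\le Cy^{-\nu/2}$, and so $y^{2-\gamma}M^{1-2/q}\le Cy^{a+\nu/2}M$. The left inequality in (12) now gives $yU\ge M/(2B)$ for small $y$, which proves the lower bound on $U$. By (10) and (11),

$$
\Big|\frac{yU'}{U}-y\bar s\Big|\le\frac{y^{2-\gamma}|A|}{yU}\le Cy^{a+\nu/2}.
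$$

Finally, (A2) gives $|y\bar s-\beta_j(y)-y^aF_j(0,\boldsymbol z)|\le Br^{1/B}y^a$ for $y\le r$. Taking $\epsilon_0$ small proves (6). ∎

**Proof of Theorem 5.** Let $c_1=\int_2^3y^{a-1}\,\mathrm dy$ and $c_2=\int_1^4y^{a-1}\,\mathrm dy$. Choose $r$ so that $\tau=2Br^{1/B}\le c_1\kappa/(16c_2)$. Take $q$ and $\epsilon_0$ from Proposition 4, and set $\epsilon=\epsilon_0/4$ and $\lambda=c_1\kappa\epsilon^a/2$.

Let $T\supseteq\mathrm{pa}(j)$, and let $\Lambda_j$ be the population version of $\hat\Lambda_j$. By the mean value theorem for integrals, there are $y_1\in[\epsilon,2\epsilon]$ and $y_2\in[3\epsilon,4\epsilon]$ with

$$
\Lambda_j(T,\boldsymbol z)-\Lambda_j(T,\boldsymbol z')=\log\frac{U_{\boldsymbol z}}{U_{\boldsymbol z'}}(y_2)-\log\frac{U_{\boldsymbol z}}{U_{\boldsymbol z'}}(y_1).
$$

By (6), the term $\beta_j$ cancels and this difference equals

$$
\int_{y_1}^{y_2}y^{a-1}\{F_j(0,\boldsymbol z)-F_j(0,\boldsymbol z')+e(y)\}\,\mathrm dy,\qquad|e|\le2\tau.
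$$

If $\boldsymbol z$ and $\boldsymbol z'$ agree on $\mathrm{pa}(j)$, its absolute value is at most $2\tau c_2\epsilon^a\le\lambda/4$.

Now suppose $|S|\le d$ and $k\in\mathrm{pa}(j)\setminus S$. Take $T=S\cup\mathrm{pa}(j)$, and round the two points from (A4) to the grid, moving each coordinate by at most $2r$. This gives $\boldsymbol z,\boldsymbol z'$ that agree on $S$ and satisfy $|F_j(0,\boldsymbol z)-F_j(0,\boldsymbol z')|\ge\kappa-2\tau$. The difference above then has absolute value at least $(\kappa-4\tau)c_1\epsilon^a\ge3\lambda/2$.

For $T\supseteq\mathrm{pa}(j)$, the averages defining $\hat\Lambda_j$ are averages of $[0,1]$-valued variables with means at least $c\epsilon^{2N+1}$. There are at most $Cm^{2d+1}$ of them. By Hoeffding's inequality, $n\ge C\log(m/\delta)$ ensures $|\hat\Lambda_j-\Lambda_j|<\lambda/4$ for all of them, with probability at least $1-\delta$. On this event $\mathrm{pa}(j)$ is admissible, and every admissible set contains it. The operation count follows by enumerating the pairs $(j,T)$. ∎

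**Proof of Theorem 6.** (a) In the notation of Example 1, the class $\mathcal P_\gamma$ satisfies (A1)–(A4) after $B$ is enlarged in terms of $(a,b,\gamma,B)$. Indeed, $y^a$ is Hölder continuous on $[0,2]$, and $F_j$ is a combination of sub-Gaussian variables with coefficients bounded in $\ell_1$. As $x_j\to0$, the product $x_js_j$ tends uniformly on $(0,2]^m$ to $0$ if $b>0$, and to $\eta_j$ if $b=0$. Now apply Theorem 5.

(b) Let $P_0$ be the law (1) with $\mathbf K=\mathbf I$ and $\boldsymbol\eta=\boldsymbol 0$. For $k=2,\dots,m$, obtain $P_k$ by setting $\kappa_{1k}=\kappa_{k1}=\kappa$. Then $\mathrm dP_k/\mathrm dP_0=\exp(-\kappa x_1^ax_k^a/a)/Z_0$, where $Z_0\ge c(a)$ by Jensen's inequality. So $P_k$ satisfies the moment bounds of $\mathcal P_\gamma$ for large $B$, and

$$
\mathrm{KL}(P_k\,\|\,P_0)\le Z_0^{-2}\,\mathrm{var}_{P_0}\big(e^{-\kappa X_1^aX_k^a/a}\big)\le C\kappa^2 .
$$

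By Fano's inequality, the worst-case error probability is at least $1-(Cn\kappa^2+\log2)/\log(m-1)$, which gives the claim.

(c) Use indices modulo $m$, and let $\boldsymbol y=\boldsymbol x^a$, $\boldsymbol\eta=\boldsymbol 0$ and $\sigma_j=1$. Define

$$
(\mathbf K^\pm\boldsymbol y)_j=y_j+2y_{j\pm1},\qquad\mathbf S=(\mathbf K^++\mathbf K^-)/2 .
$$

Let $p$ be the density (1) for the symmetric matrix $\mathbf S$. Since $\gamma=2-a$, the generators for $\mathbf K^\pm$ differ from that for $\mathbf S$ by $\mp\boldsymbol v^\top\nabla$, where $v_j=x_j(y_{j+1}-y_{j-1})$. Now

$$
\frac{\mathrm{div}(p\boldsymbol v)}{p}=\sum_j(y_{j+1}-y_{j-1})\{1-y_j(y_{j-1}+y_j+y_{j+1})\}=0,
$$

because both $y_{j+1}-y_{j-1}$ and $y_jy_{j+1}(y_j+y_{j+1})-y_{j-1}y_j(y_{j-1}+y_j)$ telescope. As $v_j$ vanishes at $x_j=0$, integration by parts gives $\int p\,\boldsymbol v^\top\nabla f=0$ for $f\in\mathcal D$. So $p$ is a steady state for both $\mathbf K^+$ and $\mathbf K^-$. Using this construction on three nodes and adding independent isolated nodes gives two members of $\mathcal P_\gamma$. ∎

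### A.3 Proofs for Section 4

In this subsection, constants depend only on $B$. We write $Q_{jk}$ and $J_{jk}$ for the expectations of $\hat Q_{jk}$ and $\hat J_{jk}$.

**Proof of Lemma 9.** By homogeneity, assume $\|\boldsymbol u\|_1=1$. Lemma 13 gives $\mathbb Eh(X_j)\ge c$. So by Lemma 14, $\mathbb E_h|\boldsymbol u^\top\boldsymbol X-t|^{-3/4}\le C\|\boldsymbol u\|_2^{-7/4}$ for every $t$. By Jensen's inequality,

$$
\mathbb E_h(\boldsymbol u^\top\boldsymbol X-t)^2\ge\big(\mathbb E_h|\boldsymbol u^\top\boldsymbol X-t|^{-3/4}\big)^{-8/3}\ge c\|\boldsymbol u\|_2^{14/3}.\qquad∎
$$

The next lemma turns small residuals into small errors.

**Lemma 10.** *Let $\epsilon\le cd^{-7/3}$ for a sufficiently small $c$. Suppose $\sum_{k\ne j}|\kappa_{jk}|\le\sum_{k\ne j}|\kappa^0_{jk}|$, and write*
$$
s_j^{\boldsymbol\theta}(\boldsymbol x)-s_j^{\boldsymbol\theta^0}(\boldsymbol x)=\alpha-\Delta x_j-\boldsymbol u^\top\boldsymbol x,\qquad u_j=0.
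$$
*If $|Q_{jk}(\boldsymbol\theta_j)-Q_{jk}(\boldsymbol\theta^0_j)|\le\tau$ for all $k\ne j$, then*
$$
|\alpha|+\|\boldsymbol u\|_1\le Cd^{7/3}(\tau+\epsilon|\Delta|).
$$
*If the hypothesis also holds for $k=j$, then $\|\boldsymbol\theta_j-\boldsymbol\theta_j^0\|_1\le Cd^{7/3}\tau$.*

**Proof.** Let $W=\boldsymbol u^\top\boldsymbol X$ and $\tilde W=\sum_ku_kg_k(\boldsymbol X)$, so that $|W-\tilde W|\le\epsilon\|\boldsymbol u\|_1$. Put $\tau'=\tau+\epsilon|\Delta|$. By Lemma 13, $\mathbb Eh(X_j)\ge c$ and $\mathbb E_hg_k\le C$. The hypothesis therefore gives

$$
|\mathbb E_h[(W-\alpha)g_k]|\le C\tau'\qquad\text{for all }k\ne j,\text{ including }k=0.\tag{13}
$$

Hence $|\mathrm{cov}_h(W,g_k)|\le C\tau'$, and so $\mathrm{cov}_h(W,\tilde W)\le C\tau'\|\boldsymbol u\|_1$.

The $\ell_1$ condition implies $\|\boldsymbol u\|_1\le2\|\boldsymbol u_{\mathrm{pa}(j)}\|_1\le2\sqrt d\,\|\boldsymbol u\|_2$. By Lemma 9,

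$$
\mathrm{var}_hW\ge cd^{-7/3}\|\boldsymbol u\|_1^2\ge4\epsilon^2\|\boldsymbol u\|_1^2 .
$$

By Cauchy–Schwarz, $\mathrm{cov}_h(W,\tilde W)\ge\frac12\mathrm{var}_hW$. Comparing the two bounds on this covariance gives $\|\boldsymbol u\|_1\le Cd^{7/3}\tau'$. The bound on $\alpha$ follows from (13) with $k=0$.

The density of $X_j$ is bounded, so $\mathbb EX_j^2\ge c$. The hypothesis for $k=j$ then gives

$$
|\Delta|\le C(\tau+|\alpha|+\|\boldsymbol u\|_1)\le Cd^{7/3}(\tau+\epsilon|\Delta|).
$$

The last term is absorbed on the left when $\epsilon d^{7/3}$ is small. ∎

**Proof of Theorem 8.** Let $\xi=\sqrt{\log m/(n\epsilon^3)}$. All errors are at most $2B$. We may therefore assume that $\xi\le1$ and that $\epsilon$ is as small as Lemma 10 requires, since otherwise the claimed bounds exceed $2B$ for large $C$.

*Concentration.* Set $X_0=1$. The functions $\hat Q_{jk}$ and $\hat J_{jk}$ are affine in $\boldsymbol\theta$. Their coefficients are, up to bounded factors, averages of the $O(m^3)$ variables

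$$
h'(X_j)g_k,\quad h(X_j)g_kX_l,\quad X_jX_l,\quad H(X_j)g''(X_k),\quad H(X_j)g'(X_k)X_l .
$$

Each such variable $Y$ has $\mathbb EY^2\le C\epsilon^{-3}$. For the first type this follows from Lemma 13 and $\int h'^2\le C\epsilon^{-3}$. For the others it follows from (7) and $h,g''\le C/\epsilon$. Also, (7) gives $\mathbb E|Y|^q\le q!\,(C\epsilon^{-2})^q$. Since $2q\le3(q-1)$ for $q\ge3$,

$$
\mathbb E|Y|^q\le\tfrac12q!\,(C\epsilon^{-3})^{q-1}\qquad\text{for all integers }q\ge2 .
$$

Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) and a union bound now give an event of probability at least $1-1/m$ on which

$$
|\hat Q_{jk}-Q_{jk}|\le\lambda/4,\qquad|\hat J_{jk}-J_{jk}|\le\lambda/4
$$

for all $j,k$ and all $\boldsymbol\theta$ with $\max_j\|\boldsymbol\theta_j\|_1\le B$, provided $C_1$ is large. We work on this event.

*Bias.* Identity (15) below, with $w=h$ and $G=g_k$, reads

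$$
Q_{jk}(\boldsymbol\theta_j^0)=J_{jk}(\boldsymbol\theta^0)+\sigma_j^{-1}\mathbb E[H(X_j)Rg_k],\qquad k\ne j.\tag{14}
$$

If $R=0$, then also $Q_{jj}(\boldsymbol\theta^0_j)=0$, by Lemma 12 with $f=\pm x_j^2$.

*Part (a).* We have $g''(y)\le\epsilon^{-1/4}y^{-3/4}$ and $\int H\le\epsilon$. Lemma 14, with $\boldsymbol u^\top\boldsymbol X=X_k$ and $t=0$, gives $\mathbb E[H(X_j)g''(X_k)]\le C\epsilon^{3/4}$. By Lemma 13, the other terms on the right of (14) are $O(\epsilon)$.

For the chosen $\epsilon$ we have $\epsilon^{3/4}=\xi$, so $|Q_{jk}(\boldsymbol\theta^0_j)|\le\lambda/2$ when $C_1$ is large. Thus $\boldsymbol\theta_j^0$ is feasible, and Lemma 10 applies to $\hat{\boldsymbol\theta}_j$ with $\tau=3\lambda$. Since $\epsilon|\Delta|\le2B\xi$, part (a) follows.

*Part (b).* Let $\lambda_t=\lambda+2^{-t}$ and $e_t=\max_j\|\boldsymbol\theta_j^{(t)}-\boldsymbol\theta_j^0\|_1$. Let $C_2\ge B$ be at least three times the constant in Lemma 10. We show by induction that $e_t\le C_2d^{7/3}\lambda_t$. This holds for $t=0$.

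By Lemma 13 and the induction hypothesis,

$$
|J_{jk}(\boldsymbol\theta^{(t-1)})-J_{jk}(\boldsymbol\theta^0)|\le C\epsilon\,e_{t-1}\le2Cc_0C_2\lambda_t\le\lambda_t/2,
$$

if $c_0$ is small. By (14) and the concentration bounds, $\boldsymbol\theta_j^0$ is then feasible in round $t$. So Lemma 10 applies to $\boldsymbol\theta_j^{(t)}$ with $\tau=3\lambda_t$, which completes the induction.

In the last round $\lambda_t\le C\xi$, and $d^{7/3}\xi\le Cd^{35/6}\sqrt{\log m/n}$. This proves (b). ∎

## Appendix B. Auxiliary Lemmas

The first lemma adapts the barrier argument behind Hopf's maximum principle to marginals.

**Lemma 11.** *Assume (A1)–(A3). Let $0<\rho\le1$, $1\le|T|\le2d+1$ and $\boldsymbol z\in[\rho,2]^T$. Then the event $\mathcal B=\{\|\log\boldsymbol X_T-\log\boldsymbol z\|_2\le\rho\}$ has probability at least $c(a,\gamma,B,d,\rho)>0$.*

**Proof.** Let $\psi(\boldsymbol x)=1-\|\log\boldsymbol x_T-\log\boldsymbol z\|_2^2/\rho_1^2$. By (A3) and Markov's inequality, we can fix $\rho_1$ so that $\mathbb P(\psi\ge1/2)\ge1/2$.

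For $t\ge3$, the function $f=\psi_+^t$ belongs to $\mathcal D$. On $\{\psi>0\}\setminus\mathcal B$ we have $\|\nabla\psi\|_2\ge c$. The coefficient bounds at the start of Appendix A.2 therefore give

$$
(L+R)f\ge t\,\psi_+^{t-2}\big(c't\,\mathbb 1_{\mathcal B^c}-C'Z_T\big),
$$

with $c',C'$ independent of $t$. Let $\mathcal E=\mathcal B\cup\{C'Z_T>c't/2\}$. By (4), $\frac12c't\,\mathbb E[\psi_+^{t-2};\mathcal E^c]\le C'\,\mathbb E[Z_T;\mathcal E]$. Hence

$$
2^{1-t}\le\mathbb E\psi_+^{t-2}\le\mathbb P(\mathcal E)+C\,\mathbb E[Z_T;\mathcal E]\le C\,\mathbb P(\mathcal E)^{1/2}.
$$

So $\mathbb P(\mathcal B)\ge c4^{-t}-2e^{-ct^2}$, which is positive for a large fixed $t$. ∎

The remaining lemmas are in the setting of Section 4, with $s_j=s_j^{\boldsymbol\theta^0}$. There each $s_j(\boldsymbol X)$ is sub-Gaussian with a constant depending only on $B$.

**Lemma 12.** *Let $f\in C^2([0,\infty)^m)$, and suppose that $f$ and its first two derivatives grow at most polynomially. If $\partial_kf\ge0$ on $\{x_k=0\}$ for every $k$, then $\mathbb E[Lf+Rf]\le0$.*

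**Proof.** For small $\rho$, choose a smooth $\iota:[0,\infty)\to(0,\infty)$ with $0\le\iota'\le1$ that is constant on $[0,\rho]$ and on $[2/\rho,\infty)$, and equals the identity on $[2\rho,1/\rho]$. We may arrange that $0\le\iota''\le C/\rho$ on $[0,2\rho]$ and $|\iota''|\le C\rho$ elsewhere.

The function $f_\rho(\boldsymbol x)=f(\iota(x_1),\dots,\iota(x_m))$ belongs to $\mathcal D$. In $Lf_\rho$, the term containing $\iota''(x_k)$ is $\sigma_k(\partial_kf)\iota''(x_k)$. By the sign condition and the mean value theorem, it is at least $-\Pi(\boldsymbol x)(\mathbb 1_{\{x_k\le2\rho\}}+\rho)$ for a fixed polynomial $\Pi$. The expectation of this lower bound tends to zero with $\rho$. The other terms of $(L+R)f_\rho$ converge to $(L+R)f$ and are dominated by a polynomial. Now use (4). ∎

Let $w\in C^1[0,\infty)$ have bounded support and $w(0)=0$. Let $G$ be $1$, $x_k^2$ or $g_k$, with $k\ne j$. Lemma 12, applied to $f=\pm G\int_{x_j}^\infty w$, gives

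$$
\mathbb E[\{w'(X_j)+w(X_j)s_j\}G]=\sigma_j^{-1}\,\mathbb E\Big[\Big(\int_{X_j}^\infty w\Big)(L+R)G\Big].\tag{15}
$$

**Lemma 13.** *For $k\ne j$ and $w\ge0$, we have $\mathbb E[w(X_j)(1+X_k^2)]\le C\int w$. Moreover, the density of $X_j$ is at least $c$ on $(0,c]$.*

**Proof.** Let $G$ be $1$ or $x_k^2$. As in Step 1 of the proof of Proposition 4, (15) shows that $\mathbb E[G;X_j\in\mathrm dy]$ has a locally absolutely continuous density $U$, with

$$
U'(y)\,\mathrm dy=\mathbb E[s_jG;X_j\in\mathrm dy]-\sigma_j^{-1}\mathbb E[(L+R)G;X_j\le y]\,\mathrm dy.\tag{16}
$$

On any interval of length one, the mean of $U$ is at most $\mathbb EG$, and its variation is at most $\mathbb E|s_jG|+B\,\mathbb E|(L+R)G|$. Hence $U\le C$.

Now take $G=1$, and let $V(y)=U(y)+\mathbb P(X_j\le y)$. For every $t>0$, (16) gives $V'\le(t+C)V+e_t$, where $e_t\ge0$ and

$$
\int e_t\le\mathbb E(|s_j|-t)_+\le Ce^{-ct^2}.
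$$

By (7), $V(2B)\ge1/2$. Gronwall's inequality then yields $1/2\le e^{2B(t+C)}\{U(0+)+Ce^{-ct^2}\}$. A large fixed $t$ shows that $U(0+)\ge c$. Finally, (16) and Cauchy–Schwarz give $|U(y)-U(0+)|\le C\sqrt y$ for $y\le1$. ∎

**Lemma 14.** *Let $u_j=0$, $\|\boldsymbol u\|_1=1$ and $t\in\mathbb R$. For every continuous $w\ge0$ on $(0,\infty)$,*
$$
\mathbb E\big[w(X_j)\,|\boldsymbol u^\top\boldsymbol X-t|^{-3/4}\big]\le C\|\boldsymbol u\|_2^{-7/4}\int w .
$$

**Proof.** Rescaling $X_k$ by $\sigma_k^{-1/2}$ changes only the constants, so assume $\sigma_k=1$ for all $k$. By approximation and Fatou's lemma, assume also that $w\in C_c^\infty(0,\infty)$ and $\int_0^\infty w=1$. Extend $w$ to an even function on $\mathbb R$. For $\rho>0$, using principal powers, define

$$
\begin{aligned}
\Phi(x,z)&=\int\mathrm{Re}\,(|x-y|+\rho+iz)^{1/4}\,w(y)\,\mathrm dy,\\
\Psi(x,z)&=\int\mathrm{Re}\,(z+\rho+i(x-y))^{1/4}\,w(y)\,\mathrm dy\qquad(z\ge0),\\
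\Theta(x)&=\int|\rho+i(x-y)|^{-3/4}\,w(y)\,\mathrm dy .
\end{aligned}
$$

Both $\Phi$ and $\Psi$ are even in $x$, and both are $C^2$ with bounded first and second derivatives. The function $\Psi$ is harmonic. The kernel of $\Phi$ is harmonic except at $x=y$, where its $x$-derivative jumps by $\frac12\mathrm{Re}(\rho+iz)^{-3/4}$.

On the right half-plane, $\mathrm{Re}\,\zeta^{-3/4}\ge\cos(3\pi/8)|\zeta|^{-3/4}\ge\frac13|\zeta|^{-3/4}$. Therefore

$$
(\partial_{xx}+\partial_{zz})\Phi\ge\tfrac16w(x)|\rho+iz|^{-3/4},\qquad
\|\nabla\Phi\|_2,\ \|\nabla\Psi\|_2\le\tfrac14\Theta(x),\qquad
\partial_z\Psi(x,0)\ge\tfrac1{12}\Theta(x).
$$

Put $v=\|\boldsymbol u\|_2\le1$ and $Y=(\boldsymbol u^\top\boldsymbol X-t)/v$, and consider

$$
f(\boldsymbol x)=\Phi\Big(x_j,\frac{\boldsymbol u^\top\boldsymbol x-t}{v}\Big)+\frac3v\sum_{k\ne j}|u_k|\,\Psi(x_j,x_k).
$$

By evenness, $\partial_jf=0$ on $\{x_j=0\}$. For $k\ne j$, on $\{x_k=0\}$ we have $\partial_kf\ge(|u_k|/v)(-\frac14+\frac3{12})\Theta=0$. So Lemma 12 applies. The terms involving $\Psi$ contribute nothing to the Laplacian of $f$. Taking $f=1$ in (4) shows that $\mathbb ER=0$. We conclude that

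$$
\mathbb E\big[w(X_j)|\rho+iY|^{-3/4}\big]\le\frac Cv\,\mathbb E\Big[\Theta(X_j)\Big(|s_j|+\sum_k|u_k||s_k|\Big)\Big]+C\,\mathbb E|f(\boldsymbol X)-f(\boldsymbol 0)|.
$$

Since $X_j$ has a bounded density and $\frac34\cdot\frac54<1$, Minkowski's inequality gives $\mathbb E\,\Theta(X_j)^{5/4}\le C$ uniformly in $\rho$. By Hölder's inequality, the first term on the right is at most $C/v$. The second term is also at most $C/v$, by (7) and the $\frac14$-Hölder continuity of $\zeta^{1/4}$ on the right half-plane.

Letting $\rho\downarrow0$ gives $\mathbb E[w(X_j)|Y|^{-3/4}]\le C/v$, which is the claim. ∎

## References

J. Bento, M. Ibrahimi and A. Montanari. Learning networks of stochastic differential equations. *Advances in Neural Information Processing Systems* 23, 2010.

S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

E. Candès and T. Tao. The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Annals of Statistics* 35, 2007.

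J. A. Capitán, A. Megías and C. Sardón. Metriplectic Lotka–Volterra systems with noise: interactions invisible at stationarity, visible in time. arXiv:2611.15632, 2026.

P. Dettling, M. Drton and M. Kolar. On the lasso for graphical continuous Lyapunov models. *Causal Learning and Reasoning*, 2024. arXiv:2208.13572.

P. Dettling, R. Homs, C. Améndola, M. Drton and N. R. Hansen. Identifiability in continuous Lyapunov models. *SIAM Journal on Matrix Analysis and Applications* 44, 2023.

D. T. Gillespie. The chemical Langevin equation. *Journal of Chemical Physics* 113, 2000.

L. P. Hansen and J. A. Scheinkman. Back to the future: generating moment implications for continuous-time Markov processes. *Econometrica* 63, 1995.

J. M. Harrison and R. J. Williams. Brownian models of open queueing networks with homogeneous customer populations. *Stochastics* 22, 1987.

A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research* 6, 2005.

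A. Hyvärinen. Some extensions of score matching. *Computational Statistics & Data Analysis* 51, 2007.

M. Kac and P. van Moerbeke. On an explicitly soluble system of nonlinear differential equations related to certain Toda lattices. *Advances in Mathematics* 16, 1975.

L. Lorch, A. Krause and B. Schölkopf. Causal modeling with stationary diffusions. *Artificial Intelligence and Statistics*, 2024.

C. O. Recke and N. R. Hansen. Identifiability and estimation in continuous Lyapunov models. arXiv:2603.17142, 2026.

S. Salehkaleybar. One intervention per component is enough: towards identifiability in linear stochastic dynamics from steady state. arXiv:2609.19955, 2026.

R. Schwank and M. Drton. Non-parametric recovery of causal diffusion mechanisms from steady-state observations. arXiv:2606.30467, 2026a.

R. Schwank and M. Drton. Fingerprints of feedback cycles in stationary diffusions. arXiv:2611.11288, 2026b.

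H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. *Hiroshima Mathematical Journal* 9, 1979.

G. Varando and N. R. Hansen. Graphical continuous Lyapunov models. *Uncertainty in Artificial Intelligence*, 2020.

Z. Wang and T. Kanamori. Should the boundary term be learned in reflected diffusion? Conormal trace and reflection masking. arXiv:2608.03469, 2026.

C. Weinreb, S. Wolock, B. K. Tusi, M. Socolovsky and A. M. Klein. Fundamental limits on dynamic inference from single-cell snapshots. *Proceedings of the National Academy of Sciences* 115, 2018.

S. Yu, M. Drton and A. Shojaie. Generalized score matching for non-negative data. *Journal of Machine Learning Research* 20, 2019.

S. Yu, M. Drton and A. Shojaie. Directed graphical models and causal discovery for zero-inflated data. *Causal Learning and Reasoning*, 2023.
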